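# Estimating Dense Latent-Variable Graphical Models by Noise Extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaganty and Liang (2014) showed that a discrete graphical model can be estimated consistently when every hidden variable has three conditionally independent views. For undirected models of high treewidth, the cost of their estimator can be exponential in the degree. We remove this exponential dependence. Our estimator applies to the same undirected models and is polynomial in the degree. It needs no bound on the summed interaction strengths, because its cost is governed by the tails of the local log-odds. In particular, dense spin glasses of any fixed order and temperature can be estimated in polynomial time even when every spin is hidden and the emissions are unknown. For estimating the local log-odds, the sample size is almost linear in the number of local parameters, which is nearly optimal even with nothing hidden.

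## 1. Introduction

Hidden variables make graphical models expressive, but they also make the likelihood hard to maximize. Chaganty & Liang (2014) overcame this obstacle for *bottlenecked* models, in which every hidden variable separates three informative observations. To handle undirected models of high treewidth, they reconstruct the joint table of a hidden variable and each connected group of its neighbors. On a complete graph with $M$ hidden variables of $k$ states, this table has $k^M$ entries.

For noisy Ising models, later methods replace the degree by the *width*, the largest total absolute interaction at a node (Goel et al., 2019). This still excludes the standard dense models. The Sherrington–Kirkpatrick model has width of order $\sqrt M$, so the resulting bound is $\exp(\Omega(\sqrt M))$. Chandrasekaran & Klivans (2025) learn that model in polynomial time, but from exact observations of the spins.

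This paper gives an estimator for all bottlenecked undirected models whose cost depends on the *typical* size of the local log-odds. Fix the alphabets, the interaction order $t$, the quality of the views, and a sub-Gaussian tail bound on the local log-odds. Let $\Delta$ be the degree and $p$ the number of parameters in one local log-odds function. For any fixed $\zeta>0$, Theorem 2 gives the following sample sizes, up to a logarithmic factor:

- $(\Delta^{5(t-1)}/\epsilon^2)^{1+\zeta}$ to estimate every parameter within $\epsilon$;
- $(p/\epsilon^4)^{1+\zeta}$ to estimate the local log-odds within $\epsilon$ in a truncated mean-square sense.

The running time is polynomial. The theorem covers hidden $t$-spin glasses up to inverse temperature $O(\sqrt{\log M})$. To our knowledge, no polynomial bound was known for these models under constant observation noise, even for $t=2$ with the noise known.

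The method has three steps. We first use tensor factorization to turn the views into copies of the hidden variables that share one adjustable noise level (Section 3). We then evaluate an estimating equation at several noise levels and extrapolate to zero noise. Extrapolation can fail when the candidate log-odds has heavy tails, but we show that such failures are controlled by observable events, which can be penalized (Section 4). Finally, an online Newton method solves the penalized equation (Section 5).

## 2. Setup

There are hidden variables $h_1,\dots,h_M\in\{0,\dots,k-1\}$ and observed variables $x_1,\dots,x_L\in[d]$. Let $\mathcal G$ be a family of subsets of $[M]$ that contains the singletons and is closed under taking subsets. Its sets have size at most $t$. We assume $k,t\ge2$ and write $q=t-1$.

A *pattern* $\alpha$ assigns nonzero states to the variables of one set in $\mathcal G$. Its size is $|\alpha|$, and $\chi_\alpha(h)$ is the indicator that $h$ agrees with it. Every positive distribution that factorizes over $\mathcal G$ has a unique representation

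$$
\mathbb P(h)\propto\exp\Big(\sum_{\alpha\ne\emptyset}\theta_\alpha\chi_\alpha(h)\Big).
$$

As in the canonical form of Chaganty & Liang, each observed variable is a leaf attached to one hidden variable. Its conditional table is its *emission*. Two hidden variables are adjacent if they share a set in $\mathcal G$. Let $\mathcal N(i)$ be the hidden neighbors of $i$, and let $\Delta=\max_i|\mathcal N(i)|\ge1$.

**Problem statement.** Given the graph and $n$ independent draws of $x$, we seek $\theta$ and the emissions. All guarantees hold after one relabeling of the states of each hidden variable. Parameters may be zero. Hence, if every hidden variable has three leaves of its own as views, an unknown hidden graph is handled by letting $\mathcal G$ contain all sets of size at most $t$.

**Notation.** We write $O^{(v|i)}=\mathbb P(x_v\mid h_i)\in\mathbb R^{d\times k}$. Matrix norms are operator norms, and $\dagger$ is the pseudoinverse. The *local fields* are the log-odds

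$$
f_{i,a}(h)=\log\frac{\mathbb P(h_i=a\mid h_{-i})}{\mathbb P(h_i=0\mid h_{-i})}
=\sum_{\alpha:\,\alpha_i=a}\theta_\alpha\chi_{\alpha\setminus i}(h).
$$

Let $p$ be the largest number of terms in such a sum, so $\Delta<p\le(k\Delta)^q$. The error of an estimate $f$ of $f_{i,a}$ is

$$
\mathcal E(f)=\mathbb E\min\{(f(h)-f_{i,a}(h))^2,1\}.
$$

A function has *degree at most $m$* if it is a sum of functions of at most $m$ coordinates each. Local fields have degree at most $q$.

For a configuration $z$, the *noisy copy* $z^\rho$ treats the coordinates independently. Each is kept with probability $\rho$ and is otherwise replaced by a uniform state.

The letter $C$ denotes constants that depend only on $k$, $t$ and the slack $\zeta$.

### 2.1. Assumptions

The first assumption is the graphical bottleneck condition of Chaganty & Liang, with full rank made quantitative.

**Assumption 1 (Bottlenecks).** Each $h_i$ has three designated observed variables, its *views*, that lie in distinct components of the graph with $h_i$ deleted. For each view, the $k$-th singular value of $O^{(v|i)}$ is at least $\sigma\in(0,1]$.

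Views need not be adjacent to $h_i$, and different hidden variables may share them.

**Assumption 2 (Light fields).** The model is *$(\lambda,B)$-light* for some $\lambda\ge1$ and $B\ge0$. This means that for all $i,a,a'$, all $\rho\in[0,1]$ and all $u\ge0$,

$$
\mathbb P\big(|f_{i,a}(h^\rho)-f_{i,a'}(h^\rho)|>\lambda+Bu\big)\le e^{-u^2}.
$$

The estimator is given $\sigma$, $\lambda$ and $B$. Assumption 2 excludes no model, since we can always take $B=0$ and let $\lambda$ bound the log-odds everywhere. Often much smaller values are available.

**Proposition 1 (Random interactions are light).** *Let $\mathbb P(h)\propto\exp(H_0(h)+\sum_e g_e\phi_e(h))$, where:*

- *changing one variable changes $H_0$ by at most $\lambda_0$, with $\lambda_0\ge1$;*
- *the $g_e$ are independent and satisfy $\mathbb Ee^{sg_e}\le e^{s^2/2}$ for all real $s$;*
- *for every $i$, the functions $\phi_e$ that involve $h_i$ satisfy $\sum_e\|\phi_e\|_\infty^2\le\beta^2$.*

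*With probability at least $1-\delta$ over $g$, the model is $(\lambda,6\beta)$-light with*

$$
\lambda=\lambda_0+12\beta^2+6\beta\sqrt{\log(4k^2M^2/\delta)}.
$$

Proofs not given in the text are in the appendix.

We will use one consequence of lightness repeatedly. For every $i$ and state $c$,

$$
\mathbb E\big[\mathbb P(h_i=c\mid h_{-i})^{-4}\big]\le K:=2k^5e^{8\lambda+32B^2}. \tag{1}
$$

Indeed, the inverse probability is at most $k\exp(2\max_a|f_{i,a}|)$. Each $|f_{i,a}|$ is stochastically dominated by $\lambda+BU$, where $U^2$ is a standard exponential variable. Now use $8BU\le32B^2+U^2/2$ and $\mathbb Ee^{U^2/2}=2$. By Jensen's inequality, (1) also gives $\mathbb P(h_i=c)\ge1/K$.

## 3. Bottlenecks

We begin with tensor factorization, as Chaganty & Liang do.

**Theorem 1 (Anandkumar et al., 2012; 2014).** *Suppose a $k$-state variable has state probabilities at least $\pi_{\min}$ and three conditionally independent $d$-state views. Suppose their conditional matrices have $k$-th singular value at least $\sigma$. From $(kd/(\sigma\pi_{\min}))^{O(1)}\eta^{-2}$ examples, a polynomial-time algorithm estimates the conditional matrix of a prescribed view within $\eta$, up to a column permutation, with probability at least $0.9$.*

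**Lemma 1 (Preprocessing).** *Let $0<\eta\le1/(2K)$. From $(dK/\sigma)^C\eta^{-2}\log((M+L)/\delta)$ examples, we can compute estimates for which the following holds with probability at least $1-\delta$. All emission entries and all probabilities $\mathbb P(h_i=c)$ have error at most $\eta$, and every view satisfies*

$$
\|\hat O^\dagger\|\le2/\sigma,\qquad \|\hat O^\dagger O-I\|\le\eta. \tag{2}
$$

From now on we condition on this event and use fresh examples.

### 3.1. Simulating a common noise level

Fix $i$ and $a\ne0$. Write $f^*=f_{i,a}$ and $\pi_c=\mathbb P(h_i=c)$. We would like conditionally independent views of $h_i$ and all its neighbors. These need not exist, because a view of $h_i$ may lie behind a neighbor. We get around this by splicing two examples.

Let $\mathcal N_1$ be the neighbors of $i$ that remain connected to its first view when $h_i$ is deleted, and let $\mathcal N_2=\mathcal N(i)\setminus\mathcal N_1$. For independent draws $(h,x)$ and $(h',x')$, define the unobserved quantities

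$$
z=(h_{\mathcal N_1},h'_{\mathcal N_2}),\qquad
\omega_c=\mathbf 1\{h_i=h_i'=c\}/\pi_c,\qquad
\mathcal F=(z,h_i,h_i').
$$

We now build observable substitutes. If $v_1,v_2$ are the first two views of $h_i$, set

$$
\hat\omega_c=\hat O^{(v_2|i)\dagger}[c,x_{v_2}]\;\hat O^{(v_1|i)\dagger}[c,x'_{v_1}]\,/\,\hat\pi_c .
$$

For each $j\in\mathcal N(i)$, choose a view $v(j)$ of $h_j$ that $h_j$ separates from $h_i$. Put $\kappa=\lceil2k/\sigma\rceil$. For $0\le\rho\le1/\kappa$, define the $k\times d$ matrix

$$
Q_{j,\rho}=\tfrac1k\mathbf 1_k\mathbf 1_d^\top+\rho\big(I-\tfrac1k\mathbf 1_k\mathbf 1_k^\top\big)\hat O^{(v(j)|j)\dagger}.
$$

Its columns sum to one, and its entries are nonnegative by (2). Independently for each $j$, draw $\tilde z^\rho_j$ from the column indexed by $x_{v(j)}$ if $j\in\mathcal N_1$, and by $x'_{v(j)}$ if $j\in\mathcal N_2$.

**Lemma 2 (Spliced examples).** *Let $W=8K/\sigma^2$.*

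1. *For every function $\Phi$, we have $\mathbb E[\omega_c\Phi(z)]=\mathbb E[\mathbf 1\{h_i=c\}\Phi(h_{\mathcal N(i)})]$. Consequently,*
$$
\mathbb E[\omega_a\Phi(z)]=\mathbb E[\omega_0e^{f^*(z)}\Phi(z)]. \tag{3}
$$
2. *For all $\rho\in[0,1]$ and $u\ge0$, we have $\mathbb P(|f^*(z^\rho)|>\lambda+Bu)\le\sqrt K e^{-u^2/2}$.*
3. *Given $\mathcal F$, the weights $\hat\omega$ are independent of $\tilde z^\rho$. They satisfy $|\hat\omega_c|\le W$ and $|\mathbb E[\hat\omega_c\mid\mathcal F]-\omega_c|\le8K^2\eta$.*
4. *Given $\mathcal F$, the law of any $s\le\eta^{-2}$ coordinates of $\tilde z^\rho$ has $\chi^2$-divergence at most $2s\eta^2$ from the corresponding law for $z^\rho$.*

## 4. Recovering hidden expectations

We can now simulate $z^\rho$ for small $\rho$. However, the equation (3) that identifies $f^*$ concerns $\rho=1$.

**Example.** If $F$ has degree one, then $\mathbb EF(z^\rho)$ is affine in $\rho$, so

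$$
\mathbb EF(z)=\kappa\,\mathbb EF(z^{1/\kappa})-(\kappa-1)\,\mathbb EF(z^0).
$$

Likewise, $m+1$ noise levels suffice for degree $m$, whatever the number of coordinates.

This suggests replacing the exponential in (3) by a polynomial. The difficulty is that a candidate field can be very large on rare configurations, and those configurations dominate its high powers. Clipping the field destroys its low degree. We therefore need a form of extrapolation that survives the removal of rare events.

### 4.1. Pointwise extrapolation

Fix an integer $D\ge1$ and set

$$
m=qD,\qquad \Lambda=(2e\kappa)^q,\qquad A=\Lambda^D.
$$

For $0\le l\le m$, define the noise levels and Lagrange weights

$$
\rho_l=\frac l{\kappa m},\qquad r_l=\prod_{\substack{0\le j\le m\\ j\ne l}}\frac{\kappa m-j}{l-j}.
$$

Independently assign each coordinate $j$ a uniform bucket $J_j\in[\kappa m]$ and a uniform state $\xi_j$. For $S\subseteq[\kappa m]$, let $z[S]$ equal $z_j$ where $J_j\in S$ and $\xi_j$ elsewhere. For every fixed $S$ of size $l$, the configuration $z[S]$ has exactly the law of $z^{\rho_l}$. This coupling is used only in the analysis.

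**Lemma 3 (Pointwise extrapolation).** *We have $\sum_l|r_l|\le A$, and there are at most $A$ sets $S$ with $|S|\le m$. For every realization of $z,J,\xi$:*

1. *If $F$ has degree at most $m$, then $F(z)=\sum_{l=0}^m r_l\operatorname{avg}_{|S|=l}F(z[S])$.*
2. *If $f$ has degree at most $q$ and $|f(z[S])|\le R$ whenever $|S|\le m$, then $|f(z)|\le\Lambda R$.*

*Proof.* Since $|r_l|\le(\kappa m)^m/(l!(m-l)!)$, the sum is at most $(2\kappa m)^m/m!\le(2e\kappa)^m=A$. The number of sets is at most $(e\kappa)^m\le A$.

A function of $m$ coordinates depends on $S$ through at most $m$ buckets. Thus $F(z[S])$ is a multilinear polynomial of degree at most $m$ in the indicator vector of $S$. The average of a degree-$j$ monomial over $|S|=l$ is $\binom lj/\binom{\kappa m}j$. Hence $\operatorname{avg}_{|S|=l}F(z[S])$ is a polynomial in $l$ of degree at most $m$. Its value at $l=\kappa m$ is $F(z)$, and Lagrange interpolation gives part 1.

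For $f$, the same polynomial has degree at most $q$. Interpolate it from $l=0,D,\dots,qD$. The first calculation, with $q$ in place of $m$, bounds the sum of the absolute weights by $(2e\kappa)^q=\Lambda$. ∎

### 4.2. A penalized estimating equation

Write candidate fields as $f_w=\langle w,\chi\rangle$, where $\chi$ lists the features of $f^*$, and let $f^*=f_{w^*}$. Let $T$ be the number of iterations and $\nu=\zeta/(9+9\zeta)$. Set

$$
\begin{aligned}
R&=2\lambda+2B\sqrt{\log(4KT^8)}, &
D&=\Big\lceil e\Lambda^{1+1/\nu}R+\frac{\nu\log T}{\log\Lambda}\Big\rceil, &
\eta&=\frac1{10K^2\sqrt T},\\
\Gamma&=10A^2WRe^R, &
G&=2(m+1)\Gamma, &
\mu&=e^{-2\Lambda R}/k.
\end{aligned} \tag{4}
$$

Let $P(y)=\sum_{j<D}y^j/j!$. The choice of $D$, and Lemma 2(2) with the choice of $R$, give

$$
\sup_{|y|\le\Lambda R}|P(y)-e^y|\le\Big(\frac{e\Lambda R}D\Big)^D\le\frac1T,
\qquad
\mathbb P(|f^*(z^\rho)|>R/2)\le\tau:=\frac1{2T^4}. \tag{5}
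$$

**Algorithm 1** GETDIRECTION

> **Input:** A vector $w$ and two fresh examples.
>
> Compute $\hat\omega_0,\hat\omega_a$ and draw $\tilde z^{\rho_l}$ for $l=0,\dots,m$. Define
> $$\psi_l(y)=\begin{cases}r_l\,(\hat\omega_0P(y)-\hat\omega_a),&|y|\le R,\\ \Gamma/y,&|y|>R.\end{cases}$$
>
> **Return** $g(w)=\sum_l\psi_l(f_w(\tilde z^{\rho_l}))\,\chi(\tilde z^{\rho_l})$.

The first branch extrapolates (3). The second is a penalty that shrinks the candidate wherever it is seen to be large. The next lemma shows that $g(w)$ correlates with $w-w^*$ for every $w$, with no tail condition on $f_w$.

Put $\Psi(w)=\min\{1,\|w-w^*\|_1\}$ and

$$
Z=\langle g(w),w-w^*\rangle=\sum_l\psi_l(f_w(\tilde z^{\rho_l}))\,(f_w-f^*)(\tilde z^{\rho_l}).
$$

Let $\bar Z$ be this sum without the terms for which $|f^*(\tilde z^{\rho_l})|>R/2$.

**Lemma 4 (Drift).** *Let $T\ge\Delta$. For every $w$,*

$$
\|g(w)\|_\infty\le G,\qquad |\bar Z|\le G\Psi(w),\qquad \mathbb P(Z\ne\bar Z)\le(m+1)/T^2,
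$$

*and*

$$
\mathbb E\bar Z\ge\mu\,\mathcal E(f_w)-G/T-G\Psi(w)\sqrt{\Delta/T}. \tag{6}
$$

*Proof.* **Bounds.** The first claim follows from $|\psi_l|\le\Gamma$.

A first-branch term of $\bar Z$ has magnitude at most $2AWe^R\cdot2R\Psi\le\Gamma\Psi$. A second-branch term equals $\Gamma(1-f^*/f_w)$, which lies in $[\Gamma/2,3\Gamma/2]$. Such a term occurs only if $\|w-w^*\|_1\ge R/2\ge1$, in which case $\Psi=1$. This proves the second claim.

By Lemma 2(4), the $\chi^2$-divergence between $\tilde z^\rho$ and $z^\rho$ is at most one. Cauchy–Schwarz and (5) then give $\mathbb P(|f^*(\tilde z^\rho)|>R/2)\le\sqrt{2\tau}=T^{-2}$. This proves the third claim.

**Removing the preprocessing error.** Let $Z^\circ$ be $\bar Z$ with $\omega$ and $z^{\rho_l}$ in place of $\hat\omega$ and $\tilde z^{\rho_l}$. Condition on $\mathcal F$ and make the two replacements in turn, using Lemma 2(3) and 2(4). The termwise bounds above give

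$$
|\mathbb E\bar Z-\mathbb EZ^\circ|\le G\Psi\,(8K^2+\sqrt{2\Delta})\,\eta\le G\Psi\sqrt{\Delta/T}.
$$

It remains to prove

$$
\mathbb EZ^\circ\ge\mu\,\mathcal E(f_w)-G/T. \tag{7}
$$

**The penalty.** Call a configuration *bad* if $|f_w|>R$ or $|f^*|>R/2$ there. Let $b=\sum_l\mathbb P(z^{\rho_l}\text{ is bad})$. The second branch contributes at least $\frac\Gamma2(b-(m+1)\tau)$ to $\mathbb EZ^\circ$.

**The extrapolation.** Given $\mathcal F$, the function

$$
F=(\omega_0P(f_w)-\omega_a)(f_w-f^*)
$$

has degree at most $qD=m$. The first branch contributes $\mathbb EY$, where

$$
Y=\sum_lr_l\operatorname{avg}_{|S|=l}\mathbf 1\{z[S]\text{ is not bad}\}\,F(z[S]),
\qquad |Y|\le4AWRe^R.
$$

Let $\mathcal A$ be the event that no $z[S]$ with $|S|\le m$ is bad. A union bound gives $\mathbb P(\mathcal A^c)\le Ab$. On $\mathcal A$, Lemma 3 gives $Y=F(z)$ and $|f_w(z)|,|f^*(z)|\le\Lambda R$.

The event $\mathcal A$ depends only on $z$ and the independent variables $J,\xi$, so (3) applies with the factor $\mathbf 1_{\mathcal A}$ included. Using (5) and $\mathbb E\omega_0\le1$, with all fields evaluated at $z$, we obtain

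$$
\begin{aligned}
\mathbb E[\mathbf 1_{\mathcal A}Y]
&=\mathbb E\big[\mathbf 1_{\mathcal A}\,\omega_0(P(f_w)-e^{f^*})(f_w-f^*)\big]\\
&\ge e^{-\Lambda R}\,\mathbb E\big[\mathbf 1_{\mathcal A}\,\omega_0(f_w-f^*)^2\big]-2\Lambda R/T\\
&\ge e^{-\Lambda R}\,\mathbb E\big[\omega_0\min\{(f_w-f^*)^2,1\}\big]-KAb-2\Lambda R/T.
\end{aligned}
$$

By lightness, $\mathbb P(h_i=0\mid h_{-i})\ge e^{-R}/k$ outside an event of probability at most $k\tau$. Lemma 2(1) therefore bounds the last expectation below by $(e^{-R}/k)(\mathcal E(f_w)-k\tau)$.

Adding the contributions of the two branches gives

$$
\mathbb EZ^\circ\ge\mu\,\mathcal E(f_w)+b\Big(\frac\Gamma2-4A^2WRe^R-KA\Big)-\Big(1+\frac G4\Big)\tau-\frac{2\Lambda R}T.
$$

The coefficient of $b$ is nonnegative by the choice of $\Gamma$. The last two terms total at most $G/T$ in magnitude. This proves (7). ∎

## 5. Recovering parameters

The drift controls the error in a local field. To pass from the field to its coefficients, we use (1) in place of the usual uniform lower bound on conditional probabilities.

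**Lemma 5 (Fields determine coefficients).** *There is an explicit number $H$ with $1\le H\le K^C\Delta^{2q}$ such that $\|w^*\|_1^2\le H$ and $\Psi(w)^2\le H\,\mathcal E(f_w)$ for every $w$.*

We feed the directions to the online Newton method of Hazan et al. (2007). No projection is needed.

**Algorithm 2** GETFIELD

> **Input:** A pair $(i,a)$, a horizon $T$, and $\vartheta\in(0,1]$.
>
> Set $\gamma=\mu\vartheta/G^2$, $w_1=0$ and $V_0=I/H$.
>
> For $s=1,\dots,T$, obtain $g_s=g(w_s)$ from Algorithm 1 and update
> $$V_s=V_{s-1}+g_sg_s^\top,\qquad w_{s+1}=w_s-\gamma^{-1}V_s^{-1}g_s.$$
>
> **Return** $\hat w=w_s$ for a uniformly random $s\in[T]$.

**Theorem 2 (Estimation at any degree).** *Suppose Assumptions 1 and 2 hold. Fix $\zeta\in(0,1]$, let $\epsilon,\delta\in(0,1/2)$, and put*

$$
\Xi=d^C\exp\big((2/\sigma)^C(\lambda+B^2)\big)\log\frac{M+L}\delta .
$$

*There are estimators, running in time polynomial in $n,M,L,d,p$, with the following guarantees.*

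**(a)** *If $n\ge\Xi\,(\Delta^{5(t-1)}/\epsilon^2)^{1+\zeta}$, then with probability at least $1-\delta$, every $\theta_\alpha$ and every emission entry is estimated within $\epsilon$.*

**(b)** *If $n\ge\Xi\,(p/\epsilon^4)^{1+\zeta}$, then conditional on an event of probability at least $1-\delta$, every emission entry is estimated within $\epsilon$ and $\mathbb E\,\mathcal E(\hat f_{i,a})\le\epsilon^2$ for all $i,a$.*

**(c)** *Suppose the coefficients of each local field have $\ell_1$ norm at most $\lambda$ under every labeling. Then (b) holds with $B=0$ and with $p$ replaced by $\log(2p)$ in the sample size.*

*Proof.* Let $E_0$ denote a quantity of the form $\exp((2/\sigma)^C(\lambda+B^2))$, where $C$ may increase from line to line. For (a) and (b), take $T\ge p$.

**Regret.** Put $Z_s=\langle g_s,w_s-w^*\rangle$ and $\|y\|_V^2=y^\top Vy$. Expanding the update gives

$$
\|w_{s+1}-w^*\|_{V_s}^2=\|w_s-w^*\|_{V_{s-1}}^2+Z_s^2-\frac2\gamma Z_s+\frac1{\gamma^2}g_s^\top V_s^{-1}g_s.
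$$

We have $g_s^\top V_s^{-1}g_s\le\log(\det V_s/\det V_{s-1})$. Since $\|g_s\|_\infty\le G$, we also have $\log(\det V_T/\det V_0)\le p\ell$, where $\ell=\log(1+TG^2H)$. Summing over $s$ and using $\|w^*\|_{V_0}\le1$ yields

$$
\sum_s\Big(Z_s-\frac\gamma2Z_s^2\Big)\le\frac\gamma2+\frac{p\ell}{2\gamma}\le\frac{p\ell}\gamma .
$$

Except with probability $(m+1)/T$, every $Z_s$ equals its truncation $\bar Z_s$. The truncated sum is always at most $TG$. Hence

$$
\mathbb E\sum_s\Big(\bar Z_s-\frac\gamma2\bar Z_s^2\Big)\le\frac{p\ell}\gamma+(m+1)G.
$$

Apply Lemma 4 conditionally on the past at each step, together with

$$
G\Psi\sqrt{\Delta/T}\le\frac\gamma2G^2\Psi^2+\frac\Delta{2\gamma T}.
$$

Since $\Delta<p$ and $(m+2)G\le G^2\le1/\gamma$, dividing by $\mu T$ gives

$$
\mathbb E\,\mathcal E(f_{\hat w})\le\vartheta\,\mathbb E\Psi(\hat w)^2+\frac{3G^2\ell}{\mu^2}\cdot\frac p{\vartheta T}. \tag{8}
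$$

**Size of the constants.** From (4), there is $C_1=(2/\sigma)^C$ such that

$$
m+1\le A\le T^\nu e^{C_1R}.
$$

After enlarging $C_1$, we also have $G/\mu\le KT^{3\nu}e^{C_1R}$. The arithmetic–geometric mean inequality gives

$$
C_1R\le2C_1\lambda+\frac{8C_1^2B^2}\nu+\frac\nu8\log(4KT^8).
$$

Thus $G/\mu\le E_0T^{4\nu}$. Also $\ell\le E_0T^\nu$, because $\Delta\le T$. Since $1-9\nu=1/(1+\zeta)$, inequality (8) becomes

$$
\mathbb E\,\mathcal E(f_{\hat w})\le\vartheta\,\mathbb E\Psi(\hat w)^2+\frac{E_0\,p}{\vartheta\,T^{1/(1+\zeta)}}. \tag{9}
$$

**Part (a).** Take $\vartheta=1/(2H)$. Lemma 5 and (9) give

$$
\mathbb E\Psi(\hat w)^2\le4E_0H^2p\,T^{-1/(1+\zeta)}.
$$

Since $H^2p\le K^C\Delta^{5q}$, a horizon $T=\lceil E_0(\Delta^{5q}/\epsilon^2)^{1+\zeta}\rceil$ makes this at most $\epsilon^2/10$. By Markov's inequality, $\|\hat w-w^*\|_1\le\epsilon$ with probability at least $0.9$.

Take coordinatewise medians of $O(\log(Mk/\delta))$ independent runs, and apply a union bound over $(i,a)$. Every $\theta_\alpha$ is a coefficient of some local field, so all parameters are recovered.

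**Part (b).** Take $\vartheta=\epsilon^2/2$ and $T=\lceil E_0(p/\epsilon^4)^{1+\zeta}\rceil$, and use $\Psi\le1$ in (9).

In both parts, the same examples can serve all pairs $(i,a)$. Preprocessing with failure probability $\delta/2$ costs $d^CE_0T\log((M+L)/\delta)$ examples and gives emission error $\eta\le\epsilon$. Each iteration takes time polynomial in $p,m,d$. Part (c) changes only the online method and is proved in Appendix A.5. ∎

**Example: hidden spin glasses.** Let the hidden spins $s_i\in\{-1,1\}$ follow

$$
\mathbb P(s)\propto\exp\Big(\frac\beta{M^{(t-1)/2}}\sum_{|S|=t}g_S\prod_{j\in S}s_j+\sum_jb_js_j\Big),
$$

with independent standard Gaussian $g_S$ and bounded $b_j$. Give each spin three leaves with unknown emissions, and keep $d$ and $\sigma$ fixed. The degree is $M-1$, and the width is of order $\beta M^{(t-1)/2}$.

With high probability, Proposition 1 applies with $\lambda+B^2=O(1+\beta^2+\beta\sqrt{\log M})$. Theorem 2(a) therefore recovers all parameters in time $\operatorname{poly}(M,1/\epsilon)$ whenever $\beta=O(\sqrt{\log M})$. For fixed $\beta$ and $\epsilon$, part (b) needs $M^{(t-1)(1+\zeta)+o(1)}$ examples.

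### 5.1. Statistical efficiency

An exponential dependence on $\lambda$ and a factor $\epsilon^{-2}$ are necessary in part (a), even when $h$ is observed. Two Bernoulli variables with log-odds $\lambda$ and $\lambda-3\epsilon$ have divergence $O(e^{-\lambda}\epsilon^2)$, so distinguishing them takes $\Omega(e^\lambda/\epsilon^2)$ examples.

The exponent of $p$ in part (b) is also optimal, up to the arbitrary slack $\zeta$.

**Proposition 2 (Lower bound with nothing hidden).** *For each $t\ge2$ there are $\epsilon_t,c_t>0$ such that the following holds for all large $M$. There is a family of binary $(O(\sqrt{\log M}),6)$-light models with $p=\Theta(M^{t-1})$ on which any estimator achieving $\mathbb E\,\mathcal E\le\epsilon_t^2$ for every local field needs at least $c_tp$ exact samples of $h$.*

For this family, Theorem 2(b) uses $p^{1+\zeta+o(1)}$ examples while seeing only views of fixed quality.

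## 6. Discussion

Chaganty & Liang (2014) pass from views to hidden marginals and then to parameters. We retain their bottleneck condition, their use of tensor factorization and their exclusive-view argument. Our splicing is a sampling version of their factorization over sub-neighborhoods. The saving comes from never forming a neighborhood marginal. Other work weakens the number of views needed for identifiability (Gu, 2022), which is a separate question from the cost of dense interactions.

The closest algorithm for noisy data is that of Goel et al. (2019). They construct unbiased gradients of the interaction screening objective (Vuffray et al., 2016) for Ising models with erasures or known flip rates. Their construction uses the product form of the exponential of a linear function, and its cost is exponential in the width. At bounded width, their bound is somewhat smaller than that of Theorem 2(c), which also covers higher orders, larger alphabets and unknown emissions. Hamilton et al. (2017) treat higher-order models with erasures at bounded degree.

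Jayakumar et al. (2026) use a Taylor expansion to learn Ising models of width $\lambda$ from moments of order $O(\lambda+\log(1/\epsilon))$. We use a Taylor polynomial for the same purpose, but its degree is set by the tails of the fields.

For fully observed models, Gaitonde & Mossel (2024) and Chandrasekaran & Klivans (2025) go beyond bounded width. Proposition 1 adapts the latter's tail argument to noisy copies. Lemma 5 follows their use of typical configurations and the coefficient extraction of Klivans & Meka (2017).

Several other ingredients are borrowed:

- Adding noise and extrapolating backward is the SIMEX method of Cook & Stefanski (1994).
- Equation (3) is the stationarity condition of the density-ratio objective of Nguyen et al. (2010).
- Lemma 3 combines symmetrization (Minsky & Papert, 1969) with the random bucketing used in local decoding of polynomials (Bafna et al., 2017).

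The new step is Lemma 4. It turns the pointwise identity into an observable penalty, so the tail condition is needed only for the true field.

Our bounds treat $k$ and $t$ as constants and are exponential in a power of $1/\sigma$. For small degree and very weak views, reconstructing the marginals can therefore remain preferable. We also leave open whether the rate $p/\epsilon^2$ is attainable in part (b), and whether sub-exponential tails suffice.

## A. Proofs

### A.1. Proposition 1

Assume $\beta>0$, since the other case is immediate. Fix $i,a,a'$. Let $V$ be the sum of the random terms that involve $h_i$, and let $P_0$ be the model with those terms removed. Then $P_0$ is independent of their coefficients. By Jensen's inequality,

$$
\frac{\mathbb P(h)}{P_0(h)}=\frac{e^{V(h)}}{\mathbb E_{P_0}e^V}\le e^{V(h)-\mathbb E_{P_0}V}.
$$

Let $X(h)=V(a,h_{-i})-V(a',h_{-i})$. It differs from $f_{i,a}-f_{i,a'}$ by at most $\lambda_0$.

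Let $h^{(j)}$ keep a uniformly chosen set of exactly $j$ coordinates of $h$ and resample the others uniformly. In the expression $sX(h^{(j)})+V(h)-\mathbb E_{P_0}V$, the coefficient of $g_e$ has magnitude at most $2(|s|+1)\|\phi_e\|_\infty$. Changing measure to $P_0$ and integrating these $g_e$ first gives

$$
\mathbb E_g\mathbb E\,e^{sX(h^{(j)})}\le e^{2(|s|+1)^2\beta^2}\le e^{4\beta^2(s^2+1)}.
$$

Averaging over a centered Gaussian $s$ of variance $1/(16\beta^2)$ yields

$$
\mathbb E_g\mathbb E\exp\big(X(h^{(j)})^2/(32\beta^2)\big)\le\sqrt2\,e^{4\beta^2}.
$$

Apply Markov's inequality and a union bound over $i,a,a'$ and $0\le j\le M$. With probability at least $1-\delta$, all the inner expectations are at most $K'=4k^2M^2e^{4\beta^2}/\delta$.

Every $h^\rho$ is a mixture of the $h^{(j)}$, so the same bound holds for all $\rho$ at once. A second application of Markov's inequality gives

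$$
\mathbb P\big(|X(h^\rho)|>6\beta(\sqrt{\log K'}+u)\big)\le e^{-u^2}.
$$

Finally, $\sqrt{\log K'}\le2\beta+\sqrt{\log(4k^2M^2/\delta)}$. ∎

### A.2. Lemma 1

For each $i$, apply Theorem 1 to its first view $v$ with accuracy $\eta'$ on $O(\log(M/\delta))$ independent batches. Select an output that is within $2\eta'$, modulo column permutations, of more than half the outputs. With probability at least $1-\delta/2$, such an output exists for every $i$ and has error at most $3\eta'$. It fixes the labeling of $h_i$.

Let $v'$ be another view of $h_i$ or another leaf attached to it. Then $x_{v'}$ and $x_v$ are independent given $h_i$, so

$$
\mathbb P(x_{v'},x_v)\,O^{(v|i)\dagger\top}=O^{(v'|i)}\operatorname{diag}(\mathbb P(h_i)).
$$

Column sums give $\mathbb P(h_i)$, and normalization gives $O^{(v'|i)}$ in the same labeling.

There are $O(M+L)$ such pair marginals. By Hoeffding's inequality, $d^C\eta'^{-2}\log((M+L)/\delta)$ examples estimate them all within $\eta'$, with probability at least $1-\delta/2$. Pseudoinversion and normalization enlarge small errors by at most $(dK/\sigma)^C$.

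Choosing $\eta'=\eta(dK/\sigma)^{-C}$ therefore makes every error at most $\eta\sigma/2$. Each estimated view matrix then has $k$-th singular value at least $\sigma/2$. The identity $\hat O^\dagger O-I=\hat O^\dagger(O-\hat O)$ gives (2). ∎

### A.3. Lemma 2

**Part 1.** The variables $h_{\mathcal N_1}$ and $h_{\mathcal N_2}$ are independent given $h_i$. Thus the law of $z$ given $h_i=h_i'=c$ is the law of $h_{\mathcal N(i)}$ given $h_i=c$. The conditioning event has probability $\pi_c^2$, which proves the first identity. Equation (3) follows from the definition of $f^*$.

**Part 2.** Keeping only the term $h_i=0$ in the joint law gives

$$
\frac{\mathbb P(h_{\mathcal N_1})\,\mathbb P(h_{\mathcal N_2})}{\mathbb P(h_{\mathcal N(i)})}
\le\frac1{\mathbb P(h_i=0\mid h_{\mathcal N_1})\,\mathbb P(h_i=0\mid h_{\mathcal N_2})}.
$$

The left side is the density of $z$ with respect to the law of $h_{\mathcal N(i)}$. Its second moment is at most $K$, by Cauchy–Schwarz, conditional Jensen and (1). Another use of Cauchy–Schwarz transfers the tail bound of Assumption 2 to $z^\rho$.

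**Part 3.** Consider $S=\{i\}\cup\mathcal N_1$, with view $v_2$ for $i$ and view $v(j)$ for each other $j$. For every $j\in S$, the component containing its chosen view after deleting $h_j$ contains no member of $S$. For $j=i$, this follows from the definition of $\mathcal N_1$. For $j\ne i$, all of $S\setminus\{j\}$ remains connected to $i$.

Each such component has $h_j$ as its only outside neighbor. They are therefore distinct components of the graph with $S$ deleted. Hence the chosen views are independent given $h_S$, and each has its own conditional law given $h_j$.

The same argument applies to $\{i\}\cup\mathcal N_2$ in the second example, with view $v_1$ for $i$. This proves the independence claim. It also shows that the coordinates of $\tilde z^\rho$ are independent given $\mathcal F$.

By (2), each factor in the numerator of $\hat\omega_c$ has magnitude at most $2/\sigma$. Its conditional mean is within $\eta$ of the corresponding indicator. Also $1/\hat\pi_c\le2K$ and $|1/\hat\pi_c-1/\pi_c|\le2K^2\eta$. Thus $|\hat\omega_c|\le W$, and the bias is at most $6K\eta+2K^2\eta\le8K^2\eta$.

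**Part 4.** Let $U=\mathbf 1_k\mathbf 1_k^\top/k$. The channel from $z_j$ to $\tilde z_j^\rho$ is

$$
U+\rho(I-U)\hat O^\dagger O.
$$

The desired channel is $U+\rho(I-U)$, whose entries are at least $(1-\rho)/k$. Corresponding columns differ by at most $\rho\eta$ in Euclidean norm. Their $\chi^2$-divergence is thus at most $k\rho^2\eta^2/(1-\rho)\le\eta^2$. For $s$ independent coordinates it is at most $(1+\eta^2)^s-1\le2s\eta^2$. ∎

### A.4. Lemma 5

Let $h^{j\to c}$ be $h$ with coordinate $j$ set to $c$. For any set $E$ of configurations, (1) and Cauchy–Schwarz give

$$
\mathbb P(h^{j\to c}\in E)\le\mathbb E\frac{\mathbf 1_E(h)}{\mathbb P(h_j=c\mid h_{-j})}\le\sqrt{K\,\mathbb P(E)}.
$$

By iteration, after setting at most $q$ specified coordinates to specified states, the probability of landing in $E$ is at most $K\,\mathbb P(E)^{2^{-q}}$.

Put $\tau_0=(2^{q+1}K)^{-2^q}$ and $N_0=2(4k\Delta)^q$. We claim that for every coefficient vector $y$ and every $u\ge0$,

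$$
\mathbb P(|f_y(h)|>u)\le\tau_0\quad\Longrightarrow\quad\|y\|_1\le N_0u. \tag{10}
$$

Fix a pattern $\alpha$ of $f_y$. Consider the at most $2^q$ modifications of $h$ that set each variable $j$ of $\alpha$ to either $0$ or $\alpha_j$. By a union bound, with probability at least $1/2$ they all satisfy $|f_y|\le u$. Choose such an $h$.

The alternating sum of $f_y$ over these modifications equals $y_\alpha+\sum_{\alpha'\supsetneq\alpha}y_{\alpha'}\chi_{\alpha'\setminus\alpha}(h)$. Hence

$$
|y_\alpha|\le2^qu+\sum_{\alpha'\supsetneq\alpha}|y_{\alpha'}|.
$$

A pattern has at most $(k\Delta)^j$ extensions by $j$ variables. Downward induction on $|\alpha|$ gives $|y_\alpha|\le2^qu(2k\Delta)^{q-|\alpha|}$. Summing over $\alpha$ proves (10).

Apply (10) to $y=w^*$ with $u=\lambda+B\sqrt{\log(1/\tau_0)}$. This gives $\|w^*\|_1\le N_0(\lambda+B)/\sqrt{\tau_0}$.

Next apply its contrapositive to $y=w-w^*\ne0$ with $u=\|y\|_1/(2N_0)$. This gives

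$$
\mathcal E(f_w)\ge\tau_0\min\{u^2,1\}\ge\frac{\tau_0\Psi(w)^2}{4N_0^2}.
$$

Both claims hold with $H=4N_0^2(\lambda+B)^2/\tau_0$. ∎

### A.5. Theorem 2(c)

Replace the Newton update by exponentiated gradient on the $\ell_1$ ball of radius $\lambda$ (Kivinen & Warmuth, 1997). For any vectors with $\|g_s\|_\infty\le G$, the standard regret bound for this method is

$$
\sum_s\langle g_s,w_s-w^*\rangle\le2\lambda G\sqrt{T\log(2p)}.
$$

Here $R=2\lambda$, and $|f_w|,|f^*|\le\lambda$ everywhere. Thus the penalty never acts and $Z=\bar Z$. Inequality (7), whose proof did not use $T\ge\Delta$, still holds.

Each of the $m+1$ terms of $Z$ expands into indicator monomials on at most $m$ coordinates. Their total absolute coefficient is at most $4AW\lambda e^\lambda\le\Gamma$. Apply Lemma 2(3), and then apply Lemma 2(4) to each monomial separately. For $T\ge m$, this gives

$$
|\mathbb EZ-\mathbb EZ^\circ|\le G\sqrt{m/T}.
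$$

A random iterate therefore satisfies

$$
\mathbb E\,\mathcal E(f_{\hat w})\le\frac{4\lambda G}\mu\sqrt{\frac{m\log(2p)}T}.
$$

As in the proof of Theorem 2, $G/\mu\le E_0T^{4\nu}$ and $m\le E_0T^\nu$. The choice $T=\lceil E_0(\log(2p)/\epsilon^4)^{1+\zeta}\rceil$, with the constant enlarged, ensures $T\ge m$ and makes the right side at most $\epsilon^2$. Preprocessing is accounted for as before. ∎

### A.6. Proposition 2

Use spins $s_0,\dots,s_{M-1}$, and put $N=\binom{M-1}q$. For $y\in\{-1,1\}^N$, define

$$
F_y(s)=N^{-1/2}\sum_{\substack{S\subseteq[M-1]\\|S|=q}}y_S\prod_{j\in S}s_j,
\qquad P_y(s)\propto e^{s_0F_y(s)}.
$$

Then $p=\Theta(N)$, and the local field at $s_0$ is $2F_y$. Let $U$ be the uniform distribution on the spins.

By Proposition 1, at least three quarters of the sign vectors give $(O(\sqrt{\log M}),6)$-light models. Since $\mathbb E_y\mathbb E_Ue^{2s_0F_y}\le e^2$, at least three quarters satisfy $\mathbb E_Ue^{2s_0F_y}\le4e^2$. Keep the vectors with both properties.

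For these vectors, the normalizer $\mathbb E_U\cosh F_y$ lies in $[1,2e]$. Consequently $\mathrm{KL}(P_y\|U)\le\log(4e^2)<4$. Moreover, the marginal of $(s_1,\dots,s_{M-1})$ is at least $1/(2e)$ times uniform.

At least $2^{N-1}$ vectors remain, and a Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points. Greedy selection gives at least $\frac12e^{N/8}$ vectors at pairwise distance at least $N/4$. These define our family.

For two distinct members, $X=2(F_y-F_{y'})$ satisfies $\mathbb E_UX^2\ge4$. Bonami's inequality states that $\mathbb E_UX^4\le9^q(\mathbb E_UX^2)^2$ for polynomials of degree at most $q$ (O'Donnell, 2014). The Paley–Zygmund inequality then gives $U(|X|\ge1)\ge\frac9{16}9^{-q}$.

The fields are therefore separated by a positive constant, depending only on $t$, in the metric

$$
\operatorname{dist}(f,f')=\big(\mathbb E_U\min\{(f-f')^2,1\}\big)^{1/2}.
$$

Under $P_y$, we have $\operatorname{dist}(\hat f,2F_y)^2\le2e\,\mathcal E(\hat f)$. If $\epsilon_t$ is small enough, rounding $\hat f$ to the nearest field in the family identifies $y$ with probability at least $1/2$.

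For uniform $y$ in the family, the mutual information between $y$ and $n$ samples is at most $4n$. Fano's inequality gives $4n+\log2\ge\frac12(N/8-\log2)$, so $n=\Omega(p)$. ∎
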